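# LEARNING WITH IMPRECISION: EXACT TRADE-OFFS AMONG SMOOTHING, ANOMALIES AND MIND CHANGES

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Changizi's criteria $(\epsilon,v)EX_b^{a,\delta}$ let a prediction be off by $\delta(x)$ and let it report the target's value at a point within distance $\epsilon(x)$, subject to a threshold $v(x)$. His main theorem says when changing $\delta$ alone increases learning power. Here all five parameters vary together. For constant $\epsilon,v,\delta$ the inclusion problem is solved completely. For variable ones, under a regularity assumption, it is solved when either criterion forbids anomalies, and when the second allows boundedly many anomalies and unrestricted mind changes. This answers Changizi's question about smoothing without a threshold. In contrast with the Case–Smith theorem, the parameters trade off. Smoothing with radius $r$ removes up to $2r$ anomalies, and the factor by which the number of conjectures must grow is determined exactly. When all $2r$ are removed, this factor ranges from $2r+1$ down to $1+\lceil\log_2(2r+1)\rceil$, according to how many anomalies may remain.

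*Keywords:* inductive inference, approximate learning, smoothing, anomalies, mind changes, matching.

## 1. Introduction

Changizi [5,6] extended Gold's model [9] to hypotheses that need only be nearly right. His main theorem [6, Theorem 1] states that $EX_b^{\delta_1}\subset EX_b^{\delta_2}$ iff $\delta_1\le\delta_2$ almost everywhere and $\delta_1<\delta_2$ infinitely often. Companion theorems vary the radius of smoothing or the threshold. These results leave three questions.

1. How do criteria compare when they differ in several kinds of imprecision?
2. When does changing the radius increase learning power if there is no threshold?
3. Can imprecision make up for anomalies, and at what cost in mind changes?

### 1.1. Several Kinds of Error

A prediction acceptable at $y$ under one criterion may be automatically acceptable at $x$ under another. Definition 4 gives explicit inequalities ensuring this, in which case $y$ is said to *support* $x$. Theorem 1 characterizes inclusion by counting supports. Changizi's main theorem is a special case in which a point can be supported only by itself.

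### 1.2. Smoothing without a Threshold

A larger constant radius is strictly more powerful than a smaller one, whereas the radii $x$ and $2x$ are equally powerful [6, Theorems 5 and 6]. A necessary and sufficient condition was left open in [6, Sections 4.2 and 6]. Corollary 2 supplies it, and Theorem 3 extends it to languages and other functions of finite range.

### 1.3. Anomalies vs. Mind Changes

Case and Smith [4] proved that $EX_b^a\subseteq EX_d^c$ iff $a\le c$ and $b\le d$. Thus extra mind changes cannot remove an anomaly. Together with smoothing they can. A missing prediction may be borrowed from a neighbor, although a wrong prediction may then be repeated. Theorem 2 determines the resulting trade-off for all constant parameters.

### 1.4. Earlier Work

The closest results are those of [4] and [6]. Approximate inference in the sense of [8,14,15] measures the set on which a hypothesis is exactly right. Cipriani, Ritter and San Mauro [7] compare notions of tolerance given by equivalence relations, for r.e. sets learned from positive data. Smoothing is not an equivalence relation.

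Several ideas below are borrowed. Withholding values until a hypothesis commits itself, and patching visible mistakes, are techniques of [4]. The separating classes are self-describing, in the manner of [3,4]. The voting argument in Section 6 is the familiar quorum count of fault-tolerant protocols [2].

## 2. Preliminaries

### 2.1. Notation

Intervals are subsets of $\omega=\{0,1,\ldots\}$, and $\subset$ is proper inclusion. The letters $a,b,c,d$ range over $\omega\cup\{*\}$. The symbol $*$ exceeds every number and absorbs sums and nonzero products. "At most $*$" means finitely many, and "more than $*$" means infinitely many. Fix an acceptable programming system $(\phi_p)$ and a pairing function $\langle\cdot,\cdot\rangle$. A string $\sigma$ is a function on $[0,|\sigma|)$, and $\sigma K^\infty$ is its continuation by the constant $K$.

The proofs use Kleene's recursion theorem [13], the decidability of the first-order theory of $(\omega,+,<)$ [12], and two facts about a finite bipartite graph with one side $X$.

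* A maximum matching misses exactly $\max_{Z\subseteq X}(|Z|-|\Gamma(Z)|)$ vertices of $X$, where $\Gamma(Z)$ is the set of neighbors of $Z$ (Hall [10], Ore [11]).
* Augmenting paths turn any matching into a maximum one while keeping every matched vertex matched [1].

### 2.2. $(\epsilon,v)EX$-identification

The first two definitions restate those of [6].

**Definition 1** A *tolerance* is a triple $P=(\epsilon,v,\delta)$ of recursive functions, where $\epsilon,\delta:\omega\to\omega$, $v:\omega\to\omega\cup\{*\}$, and $\delta<v$ everywhere. The *window* of $x$ is $W(x)=\{z:|z-x|\le\epsilon(x)\}$. A number $u$ is *$P$-acceptable* for $f$ at $x$ iff some $z\in W(x)$, called a *witness*, satisfies
$$|f(x)-f(z)|\le v(x)\quad\text{and}\quad |u-f(z)|\le\delta(x).$$
A partial function has an *omission* where it is undefined and a *mistake* where its value is unacceptable. Both are *anomalies*.

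The value $f(x)$ is always acceptable at $x$. Acceptability at $x$ depends only on the values of $f$ on $W(x)$.

**Definition 2** A class of total functions belongs to $P\text{-}EX_b^a=(\epsilon,v)EX_b^{a,\delta}$ iff some machine, on each member $f$, converges after at most $b$ mind changes to a program with at most $a$ anomalies for $f$. When $\epsilon=0$ this is written $EX_b^{a,\delta}$. Superscripts equal to $0$ are dropped.

As usual, machines may be taken to be total and to read $f(0),f(1),\ldots$ in order. They may wait before their first conjecture, which is not a mind change.

**Definition 3** A tolerance is *regular* iff there is a number $t$ such that $\delta(y)\ge t$ for all $y$, with equality whenever $\epsilon(y)>0$ and $v(y)<*$.

A tolerance is regular if it has no smoothing, or no threshold, or constant error. This covers the criteria in Theorems 1 and 3–6 of [6].

### 2.3. Supports

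Fix tolerances $P_i=(\epsilon_i,v_i,\delta_i)$ with windows $W_i$, for $i=1,2$. The problem is to determine when
$$P_1\text{-}EX_b^a\subseteq P_2\text{-}EX_d^c. \tag{1}$$
Anomalies of functions named $g$ are always measured by $P_1$, and those of $h$ and $\phi_p$ by $P_2$.

If $v_2(x)=*$, put $I(x)=W_2(x)$ and $D(x)=\delta_2(x)$. Otherwise put $I(x)=\{x\}$ and $D(x)=\delta_2(x)+v_2(x)$. Let $\ell(x)=\min I(x)$. Finally, let $\rho(y)=\delta_1(y)$ if $\epsilon_1(y)=0$, and $\rho(y)=\delta_1(y)+v_1(y)$ otherwise.

**Definition 4** A point $y\in I(x)$ *supports* $x$ iff

(i) $\rho(y)\le\delta_2(x)$, or

(ii) $W_1(y)\subseteq W_2(x)$, $v_1(y)\le v_2(x)$ and $\delta_1(y)\le\delta_2(x)$.

Let $S(x)$ be the set of supports of $x$, and let $S(X)=\bigcup_{x\in X}S(x)$.

The finite set $S(x)$ can be computed from $x$.

**Lemma 1** *(a) A number within $\delta_2(x)$ of a value of $f$ on $I(x)$ is $P_2$-acceptable at $x$. Every number $P_2$-acceptable at $x$ is within $D(x)$ of such a value.*

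*(b) If $y\in S(x)$, every number $P_1$-acceptable at $y$ is $P_2$-acceptable at $x$.*

**Proof.** Part (a) follows from Definition 1 and the triangle inequality. A number $P_1$-acceptable at $y$ is within $\rho(y)$ of $f(y)$, so (a) gives (b) under clause (i). Under clause (ii), a witness at $y$ is a witness at $x$, because either $v_2(x)=*$ or $y=x$. □

If $\ell$ is bounded, a machine can read finitely many values and conjecture $x\mapsto f(\ell(x))$. It identifies every total function without anomalies or mind changes, so (1) holds trivially. **Unless stated otherwise, $\ell$ is assumed to be unbounded.**

## 3. Translations and Traps

This section reduces (1) to questions about a single hypothesis. Fix $c$.

**Definition 5** (a) An *$(\alpha,k)$-translation* consists of a number $N$ and an algorithm. From the values of $f$ below $N$ and a program for $g$, it computes a program for a function $h$. Whenever $g$ has at most $\alpha$ anomalies for $f$, fewer than $k$ of them mistakes, $h$ must have at most $c$ anomalies.

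(b) An *$(\alpha,k)$-trap* is an algorithm that, from $\sigma$ and $p$, enumerates a partial function $g$ on $[|\sigma|,\infty)$. There must be a recursive $f\supset\sigma$ such that, on this interval, $g$ has at most $\alpha$ anomalies, at most $k$ of them mistakes, while $\phi_p$ has more than $c$ anomalies.

A trap need not produce a program for $f$.

For finite $a$, a *price* is a function $\kappa$ from $\{0,\ldots,a\}$ to the positive integers. Put $\alpha_0=a$ and $\alpha_{n+1}=\alpha_n-\kappa(\alpha_n)$, stopping at the first negative term. Let $m(\kappa)$ be the number of nonnegative terms. Intuitively, an adversary with $\alpha$ anomalies left must spend $\kappa(\alpha)$ of them to force a mind change.

**Lemma 2** *If an $(\alpha,\kappa(\alpha))$-translation exists for every $\alpha\le a$, and $d+1\ge m(\kappa)(b+1)$, then (1) holds.*

**Proof.** Simulate a $P_1$-learner. At each new conjecture, let $g$ be the function conjectured, set $\alpha=a$, and output the translation once the required data have arrived. Meanwhile search for mistakes of $g$. If $\kappa(\alpha)\le\alpha$ and $\kappa(\alpha)$ mistakes are found, overwrite them with the values of $f$. Then replace $\alpha$ by $\alpha-\kappa(\alpha)$, output the corresponding translation of the corrected function, and continue.

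Each conjecture gives rise to at most $m(\kappa)$ outputs. After the last conjecture, $g$ always has at most $\alpha$ anomalies. Every mistake is eventually visible, so the final $g$ has fewer than $\kappa(\alpha)$ mistakes. Its translation therefore succeeds. □

**Lemma 3** *In each of the following cases (1) fails, and a class of recursive functions witnesses the failure.*

*(a) $d<b$.*

*(b) An $(a,0)$-trap exists.*

*(c) The numbers $a,c$ are finite, $d+1<m(\kappa)(b+1)$, and an $(\alpha,\kappa(\alpha))$-trap exists whenever $\kappa(\alpha)\le\alpha\le a$.*

**Proof.** Compute points $x_0,x_1,\ldots$ with $\max I(x_n)<\ell(x_{n+1})$.

(a) Let $f_0=0$. Let $f_1$ equal $2D(x_n)+1$ on each $I(x_n)$ and $0$ elsewhere. By Lemma 1, no program has finitely many $P_2$-anomalies both for a finite variant of $f_0$ and for a finite variant of $f_1$.

Consider the functions that begin by following $f_0$ and switch between $f_0$ and $f_1$ at most $d+1$ times. They are identified exactly with $d+1\le b$ mind changes: conjecture the data followed by $f_j$, starting with $j=0$ and switching $j$ upon contradiction. Given a $P_2$-learner for this class, follow $f_0$ until it reaches its final conjecture, then follow $f_1$ until it does so again, and so on. This forces $d+1$ mind changes.

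For (b) it suffices to take $b=0$. For (c) one may assume, by (a), that $b$ is finite. Call $g_{e,i}(y)=\phi_e(\langle i,y\rangle)$ the $i$th *column* of $e$. Let $U$ consist of the recursive $f$ that begin with some $0^e1$ such that the last nonempty column among $g_{e,0},\ldots,g_{e,b}$ exists and has at most $a$ anomalies for $f$. Conjecturing the last of these columns so far seen to be nonempty shows that $U\in P_1\text{-}EX_b^a$.

Suppose that $M$ identifies $U$ under $P_2$ with at most $c$ anomalies. By the recursion theorem, the following construction may use its own index $e$. Enumerate $0^e10^\infty$ into column $0$ until $M$ has made a conjecture on an initial segment $\sigma\supseteq0^e1$. This happens, since otherwise $M$ fails on a member of $U$.

The construction continues by moves. Between moves, the current column has domain $[0,|\sigma|)$ and at most $j$ mistakes for every extension of $\sigma$. Later columns are empty. Initially $j=0$. In each move put $p=M(\sigma)$.

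*Trap move.* Run an $(a-j,k)$-trap on $(\sigma,p)$, copying its values into the current column. After step $s$, test each of the first $s$ strings $\tau\supset\sigma$ for the following property:

> $M(\tau)\ne p$, and for some $f\supset\tau$ at most $k$ of the values so far enumerated in this move are mistakes.

The test is decidable, since it asks for the solvability of a Boolean combination of linear inequalities in finitely many values of $f$. At the first success, search for an initial segment of such an $f$ that extends $\tau$ and covers the $P_1$-windows of all enumerated arguments. Make it the new $\sigma$, fill the gaps in the column below $|\sigma|$ with its values, and add $k$ to $j$.

The move ends. Otherwise the function $f$ promised by the trap belongs to $U$. Since $\phi_p$ has too many anomalies for $f$, some $\tau$ with $\sigma\subset\tau\subset f$ has $M(\tau)\ne p$. This $\tau$ passes the test as soon as it is considered.

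*Restart move.* This is used only when $c$ is finite, $j\le a$, and the current column has index less than $b$. Continue that column with zeros while searching for either

* a mind change beyond $\sigma$ on $\sigma0^\infty$, or
* $c+1$ points $x_n$ with $\ell(x_n)\ge|\sigma|$ at which $\phi_p$ converges.

The search succeeds. Otherwise $\sigma0^\infty\in U$, and $M$ converges on it to a program with infinitely many omissions.

In the first case let $f=\sigma0^\infty$. In the second, modify this function on each of the chosen $I(x_n)$ to a constant farther than $D(x_n)$ from $\phi_p(x_n)$. Enumerate $f$ into the next column until reaching an initial segment $\tau\supset\sigma$ with $M(\tau)\ne p$. In the first case this happens by choice. In the second it happens because otherwise $f\in U$ and the final program has $c+1$ mistakes. Set $\sigma=\tau$ and $j=0$.

Every move forces a mind change. For (b), repeat trap moves with $k=0$ forever. The union of the strings is recursive, and column $0$ has no anomalies for it. So $M$ diverges on a member of $U$, a contradiction.

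For (c), write $m=m(\kappa)$. In each of the $b+1$ columns, make trap moves with parameters $(\alpha_n,\kappa(\alpha_n))$ for $0\le n<m-1$. Restart between columns. Finally continue the last column with zeros. Then $\sigma0^\infty\in U$, and $M$ makes at least $(m-1)(b+1)+b>d$ mind changes on it. □

## 4. $(\epsilon,v)EX_b^{a,\delta}$ with Variable Tolerances

**Definition 6** For finite $c$, condition $H(a,c)$ holds iff there is $N$ such that $|S(X)|>a$ for every set $X$ of $c+1$ points, all satisfying $\ell(x)\ge N$.

Thus $H(0,0)$ says that every $x$ with sufficiently large $\ell(x)$ has a support. Condition $H(*,c)$ is always false. Also $H(a,c)$ implies $H(0,0)$, because it leaves at most $c$ unsupported points with $\ell(x)\ge N$.

In the next three lemmas $P_1$ is regular, with constant $t$. The first shows how to defeat a prediction at $x$ without spoiling constant predictions outside $S(x)$.

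**Lemma 4** *Suppose $v_2(x)=*$, $\ell(x)>0$ and $K\ge\delta_2(x)$. Let $J$ be $I(x)$ together with its two adjacent points. One can compute functions $\tau^+,\tau^-$ on $J$ with these properties. If $f$ extends either one, $K$ is $P_1$-acceptable throughout $J-S(x)$. If $f$ extends $\tau^+$, every value $P_2$-acceptable at $x$ exceeds $K$. If $f$ extends $\tau^-$, none does.*

**Proof.** Write $D=\delta_2(x)$ and $t'=\min(t,D)$. On $I(x)$ put $\tau^+=K+D+1$ and $\tau^-=K-D$. At the adjacent points put $\tau^\pm=K\pm t'$. The assertions about $P_2$ are immediate.

Each adjacent point is its own witness for $K$. So is every $y\in I(x)$ with $\delta_1(y)>D$. Suppose $y\in I(x)-S(x)$ and $\delta_1(y)\le D$. Since clause (ii) fails, $W_1(y)$ contains an adjacent point $z$, and $\epsilon_1(y)>0$. Since clause (i) fails, $v_1(y)+\delta_1(y)>D$. If $v_1(y)$ is finite, regularity gives $\delta_1(y)=t=t'$. Whether or not it is finite,
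$$|f(y)-f(z)|\le D+1-t'\le v_1(y),\qquad |K-f(z)|=t'\le\delta_1(y).$$
So $z$ is a witness at $y$. □

**Lemma 5** *If $H(0,0)$ fails, there is a $(0,0)$-trap for every $c$, including $c=*$.*

**Proof.** Define $g$ on consecutive blocks, starting at $|\sigma|$. Each block has a distinguished point $x$, a number $K$, and two alternatives $\tau^\pm$ for $f$. Under either alternative, $g$ will have no mistakes in the block. The values $P_2$-acceptable at $x$ will all exceed $K$ under $\tau^+$, and will all be at most $K$ under $\tau^-$.

Let the next block start at $n$. Let $B$ bound the values of $\sigma$ and of all earlier alternatives. Find $x$ with $\ell(x)>n$ and $S(x)=\emptyset$. If $v_2(x)=*$, take $K=\delta_2(x)$, put $g=K$ on the block, and pad the functions of Lemma 4 with $K$.

Suppose $v_2(x)<*$. In what follows, all parameters are evaluated at $x$.

*Case 1.* $\delta_1>\delta_2$. Put $\eta=\delta_1$.

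*Case 2.* $\delta_1\le\delta_2$. Since $x\notin S(x)$, it follows that $\epsilon_1>0$, that $\delta_1+v_1>\delta_2$, and that $\epsilon_1>\epsilon_2$ or $v_1>v_2$. Put $w=v_1$ if $v_1$ is finite, and $w=v_2+\delta_2+1$ otherwise. Put $\eta=t+w$ and $z=x+\epsilon_1$.

In both cases $\eta>\delta_2$, using regularity in Case 2. Let $K=B+\eta+v_2+1$, and end the block at $x+\epsilon_1+\epsilon_2$. Set $g(x)=K$ and $\tau^\pm(x)=K\pm\eta$. In Case 2 also set $g(z)=K$ and $\tau^\pm(z)=K\pm t$. All three functions are $0$ elsewhere in the block.

The function $g$ has no mistakes here: in Case 1, $x$ is its own witness, and in Case 2, $z$ is a witness at both $x$ and $z$. The only possible $P_2$-witness at $x$ is $x$ itself. Indeed, $z$ is outside the window or differs from $x$ in value by $w>v_2$, and the other points of the window have values at most $B$. Since $\eta>\delta_2$, the block has the required properties.

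If $\phi_p$ diverges at infinitely many distinguished points, choose $\tau^+$ in every block. Otherwise $\phi_p$ converges at all distinguished points beyond some block. From there on, choose $\tau^+$ iff $\phi_p(x)\le K$. Either way $f$ is recursive and $\phi_p$ has infinitely many anomalies. □

**Lemma 6** *Let $c$ be finite and $\alpha\in\omega\cup\{*\}$. If $H(0,0)$ holds and $H(\alpha,c)$ fails, there is an $(\alpha,0)$-trap.*

**Proof.** Let $N$ witness $H(0,0)$. The trap has at most $c+1$ rounds. A round starts with a string $\sigma'\supseteq\sigma$ such that $g$ has domain $[|\sigma|,|\sigma'|)$ and has no mistakes for any extension of $\sigma'$. Initially $\sigma'=\sigma$.

Find a set $X$ of $c+1$ points with $\ell(x)>\max(N,|\sigma'|)$ and $|S(X)|\le\alpha$. Put $K=\max_{x\in X}\delta_2(x)$. Enumerate $g(y)=K$ for successive $y\ge|\sigma'|$ outside $S(X)$, until $\phi_p$ converges at some $x\in X$. If this never happens, $f=\sigma'K^\infty$ satisfies Definition 5.

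Otherwise alter $\sigma'K^\infty$ to make $\phi_p(x)$ unacceptable. If $v_2(x)=*$, use Lemma 4. If not, then $S(x)=\{x\}$, so $g(x)$ is still undefined, and the value at $x$ can be changed to $\phi_p(x)+D(x)+1$. In both cases the enumerated values of $g$ remain acceptable.

Let the new $\sigma'$ be an initial segment of the altered function covering $W_2(x)$ and the $P_1$-windows of all enumerated arguments. Fill the gaps of $g$ below $|\sigma'|$ with its values. Each completed round fixes a new mistake of $\phi_p$. After $c+1$ rounds, continue both $f$ and $g$ with zeros. □

The following theorem is the general comparison. No regularity is required of $P_2$.

**Theorem 1** *Let $P_1$ be regular and $\ell$ unbounded. Inclusion (1) implies $b\le d$ and $H(0,0)$. If $c$ is finite, it also implies $H(a,c)$. Moreover:*

*(a) If $a=0$, or if $c=*$ and $\ell(x)\to\infty$, then (1) holds iff $H(0,0)$ holds and $b\le d$.*

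*(b) If $c$ is finite and $d+1\ge(a+1)(b+1)$, as is the case when $d=*$, then (1) holds iff $H(a,c)$ holds.*

*(c) If $c=0$, then (1) holds iff $H(a,0)$ holds and $d+1\ge(a+1)(b+1)$.*

*All these failures of inclusion are witnessed by classes of recursive functions.*

**Proof.** The first assertions follow from Lemmas 3, 5 and 6.

Suppose $N$ witnesses $H(a,c)$, so that $a$ is finite. If $\ell(x)<N$, put $h(x)=f(\ell(x))$. Otherwise let $h(x)$ be the first value of $g$ found on $S(x)$. If $g$ has no mistakes, neither has $h$, by Lemma 1. Any $c+1$ omissions of $h$ entail more than $a$ omissions of $g$. This is therefore an $(\alpha,1)$-translation for every $\alpha\le a$. Lemma 2 with $\kappa=1$ proves (b), sufficiency in (c), and sufficiency in (a) when $a=0$.

For the rest of (a), apply the same construction once to each conjecture, with $N$ witnessing $H(0,0)$. An anomaly of $h$ at $x$ requires an anomaly of $g$ in $S(x)$. If $\ell(x)\to\infty$, each point supports only finitely many points. So finitely many anomalies remain finitely many.

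For necessity in (c), by Lemma 3(c) it suffices to give a $(1,1)$-trap, since this is an $(\alpha,1)$-trap for every $\alpha\ge1$. Find $x$ with $\ell(x)\ge|\sigma|$. On $I(x)$ let $g$ take distinct positive multiples of $2D(x)+1$, and elsewhere let it be $0$. There is at most one $y\in I(x)$ such that $\phi_p(x)$ converges to within $D(x)$ of $g(y)$. Let $f$ be $\sigma\cup g$, with the value at this $y$, if it exists, changed to $0$. Then $g$ has at most one anomaly, and $\phi_p$ has an anomaly at $x$. □

### 4.1. Identification with a Threshold or without Smoothing

**Corollary 1** *Suppose $P_1$ is regular and, for each $x$, either $\epsilon_2(x)=0$ or $v_2(x)<*$. Then (1) holds iff $a\le c$, $b\le d$, and almost every point supports itself. In particular,*
$$EX_b^{a,\delta_1}\subseteq EX_d^{c,\delta_2}\iff a\le c,\ b\le d,\text{ and }\delta_1\le\delta_2\text{ almost everywhere}.$$

**Proof.** Here $\ell(x)=x$ and $S(x)\subseteq\{x\}$, so Theorem 1 gives necessity. For sufficiency, overwrite each conjecture with the values of $f$ at the finitely many unsupported points. □

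Taking $a=c=0$ and $b=d$, in both directions, recovers Changizi's main theorem.

### 4.2. Identification without a Threshold

Write $\epsilon_1\sqsubseteq\epsilon_2$ iff, for some $N$, every $\epsilon_2$-window inside $[N,\infty)$ contains an $\epsilon_1$-window. The two windows need not have the same center. The next corollary makes no assumption on $\ell$.

**Corollary 2** *For all recursive $\epsilon_1,\epsilon_2$ and all $b$,*
$$(\epsilon_1,*)EX_b\subseteq(\epsilon_2,*)EX_b\iff\epsilon_1\sqsubseteq\epsilon_2.$$
*If $\epsilon_1<\epsilon_2$ almost everywhere, the inclusion is proper iff $x-\epsilon_1(x)$ is unbounded above.*

**Proof.** If $\ell$ is bounded, both sides of the equivalence hold. Otherwise apply Theorem 1(a), noting that $S(x)=\{y:W_1(y)\subseteq W_2(x)\}$.

Now let $\epsilon_1<\epsilon_2$ almost everywhere, so that $\epsilon_1\sqsubseteq\epsilon_2$. If $x-\epsilon_1(x)$ is bounded above, then $\epsilon_2\sqsubseteq\epsilon_1$ vacuously. Otherwise, for any large $N$, take a shortest $\epsilon_1$-window inside $[N,\infty)$. It contains no $W_2(y)$, since it would then properly contain $W_1(y)$. Hence $\epsilon_2\not\sqsubseteq\epsilon_1$. □

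Changing a tolerance at finitely many points does not change its criterion, because a learner can patch those points. So the corollary also covers thresholds that are finite only finitely often.

### 4.3. The Need for Regularity

Theorem 1 is false without regularity. For each $x\equiv1\pmod4$, let $P_1$ be $(0,*,3)$ at $x-1$ and $x$, $(1,2,1)$ at $x+1$, and $(0,*,0)$ at $x+2$. Let $P_2$ agree with $P_1$, except that it is $(1,*,2)$ at these $x$. Then $S(x)=\emptyset$, so $H(0,0)$ fails.

Nevertheless $P_1\text{-}EX_b\subseteq P_2\text{-}EX_b$. Given $g$ without anomalies, put $h(x)=g(x+2)$ if $|g(x+2)-g(x+1)|\le1$, and $h(x)=g(x+1)$ otherwise. At the other arguments put $h=g$. If $x+2$ is a witness for $g(x+1)$, then $h(x)=f(x+2)$ is within $2$ of $f(x+1)$. Otherwise there is a witness $z\in\{x,x+1\}$, and $|h(x)-f(z)|\le2$.

## 5. $(\epsilon,v)EX_b^{a,\delta}$ with Constant Tolerances

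Let $P_1$ and $P_2$ be constant. Then $P_1$ is regular and $\ell(x)\to\infty$. Call the pair *compatible* iff
$$\rho\le\delta_2,\qquad\text{or}\qquad \epsilon_1\le\epsilon_2,\ v_1\le v_2\text{ and }\delta_1\le\delta_2.$$
For a compatible pair put
$$r=\begin{cases}0&\text{if }v_2<*,\\ \epsilon_2&\text{if }v_2=*\text{ and }\rho\le\delta_2,\\ \epsilon_2-\epsilon_1&\text{otherwise.}\end{cases}$$
For $x>\epsilon_2$, Definition 4 gives $S(x)=[x-r,x+r]$ if the pair is compatible, and $S(x)=\emptyset$ if it is not.

The translation in Theorem 1 may repeat one mistake many times. The next lemma uses each value at most twice. Its choices must be made without knowing which missing values will appear later.

**Lemma 7** *Let $N\ge r\ge1$, $\theta\ge0$, and $S(x)=[x-r,x+r]$. From an enumeration of a set $E$ one can compute a partial function $\pi$ on $[N,\infty)$, with $\pi(x)\in S(x)\cap E$ wherever defined, that takes no value more than twice. If $\omega-E$ has finite size $n$, the number of points where $\pi$ is undefined is at most*
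$$\max\{\theta,\ 2(n-2r)-\theta\}.$$

**Proof.** First divide the line into blocks. Put $u_0=N$. Given $u_i$, wait for some $u\ge u_i$ such that $[u+r,u+3r)$ has been enumerated. For each $y$ in this interval set $\pi(y-r)=\pi(y+r)=y$. This defines $\pi$ on $[u,u+4r)$. Create the block $B_i=[u_i,u)$, and put $u_{i+1}=u+4r$. The sets $S(B_i)$ are disjoint from one another and from the values used between blocks. If $E$ is cofinite, every such wait ends.

Let $E_s$ be the part of $E$ enumerated by stage $s$, and put
$$\Delta_s(Y)=|Y|-2|S(Y)\cap E_s|.$$
A new block is *open* and has the *pool* $X_i=B_i$. While it is open, $\pi$ is defined on $B_i-X_i$, and no member of $S(X_i)$ has been used. Closed blocks may contain *waiting* points, described below. At stage $s$, go through the existing open blocks in order and perform two steps on each.

*Shrinking.* Choose $Y\subseteq X_i$ maximizing $\Delta_s(Y)$. For $Z\subseteq X_i-Y$, the inequality $\Delta_s(Y\cup Z)\le\Delta_s(Y)$ says that
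$$|Z|\le2\,|(S(Z)\cap E_s)-S(Y)|.$$
By Hall's theorem, $X_i-Y$ can be matched into two copies of $E_s-S(Y)$, each $x$ going into $S(x)$. Define $\pi$ accordingly and replace $X_i$ by $Y$. Now $X_i$ maximizes $\Delta_s$ among its subsets. In particular $\Delta_s(X_i)\ge0$.

*Closing.* Let $w$ be the current total number of waiting points. Close the block if all earlier blocks are closed and $w+\Delta_s(X_i)\le\theta$.

In that event, match all but $\Delta_s(X_i)$ points of $X_i$ into two copies of $E_s$, by the Hall–Ore theorem. Add to the graph one copy of each member of $S(X_i)-E_s$. The map $x\mapsto x$ shows that all of $X_i$ can now be matched. Augmenting the first matching therefore gives a matching $\mu$ of all of $X_i$. Matched vertices stay matched, so $\mu$ sends at most $\Delta_s(X_i)$ points outside $E_s$, and it sends them to distinct numbers. Set $\pi(x)=\mu(x)$ as soon as $\mu(x)$ is enumerated. Until then, $x$ is waiting.

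No value is used more than twice, and at most $\theta$ points wait at any time. Suppose $|\omega-E|=n$. If every block closes, $\pi$ is undefined at no more than $\theta$ points.

Otherwise let $B_i$ be the first block that never closes, and let $w\le\theta$ be the final number of waiting points. For $j\ge i$, the block $B_j$ stays open and its pool settles on a set $Y_j$. Define $\Delta$ like $\Delta_s$, using $E$. Then $\Delta(Y_j)\ge0$ for all $j\ge i$, and $\Delta(Y_i)>\theta-w$.

If $Y_j$ is nonempty, $\Delta(Y_j)\ge0$ forces $S(Y_j)\not\subseteq E$. Hence $Y=\bigcup_{j\ge i}Y_j$ is finite. Also $\Delta(Y)=\sum_j\Delta(Y_j)>\theta-w\ge0$. Thus $Y$ is nonempty and $|S(Y)|\ge|Y|+2r$. The waiting points account for $w$ distinct members of $\omega-E$ outside $S(Y)$. Therefore
$$n\ge w+|Y|+2r-|S(Y)\cap E|=w+2r+\tfrac12\bigl(|Y|+\Delta(Y)\bigr).$$
It follows that $w+|Y|<2(n-2r)-\theta$. The left side is the number of points where $\pi$ is undefined. □

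The next lemma shows that this translation is optimal.

**Lemma 8** *Let the pair be compatible, let $c<\alpha\le c+2r$ be finite, and put*
$$k=1+\min\{\lfloor c/2\rfloor,\ c+2r-\alpha\}.$$
*There are both an $(\alpha,k)$-translation and an $(\alpha,k)$-trap.*

**Proof.** Note that $r\ge1$, $v_2=*$ and $k\le\alpha$.

*The translation.* Apply Lemma 7 with $N=\epsilon_2+1$, $E$ the domain of $g$, and $\theta=c-2(k-1)$. Put $h(x)=f(x)$ below $N$, and $h(x)=g(\pi(x))$ elsewhere. If $g$ has $j<k$ mistakes and at most $\alpha-j$ omissions, the number of anomalies of $h$ is at most
$$\max\{2j+\theta,\ 2(\alpha-2r)-\theta\}.$$
The first term is at most $c$ because $j\le k-1$. The second is at most $c$ because $\alpha-2r\le c-(k-1)$.

*The trap.* The first phase forces $\phi_p$ to use values twice. Put $n=|\sigma|$, and run $\phi_p$ on all arguments in parallel. Choose each new value of $g$ to exceed, by more than $2\delta_2$, the number $0$, all earlier values of $g$, and all values of $\phi_p$ seen so far.

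Say that $x\ge n+\epsilon_2$ *copies* $y$ if $y\in W_2(x)$ and $|\phi_p(x)-g(y)|\le\delta_2$. Each $x$ copies at most one point, and each point is copied at most $2\epsilon_2+1$ times.

The phase proceeds in rounds. Let $A$ consist of the first $c+1$ arguments $\ge n$ at which $g$ is undefined, and let $Y=[n+\epsilon_2,\max A+\epsilon_2]$. Define $g$ at successive arguments beyond $A$ until $\phi_p$ has been seen to converge at all but at most $c$ points of $Y$. If this never happens, $\phi_p$ has more than $c$ omissions. Any completion $f$ of $\sigma\cup g$ then satisfies Definition 5, since $|A|\le\alpha$.

Otherwise let $Y'$ be the set of points of $Y$ seen to converge. Define $g$ on $A$, and extend its domain to an interval $[n,n')$ covering all $W_2(x)$ with $x\in Y$. End the phase if

(A) $c+1$ members of $Y'$ copy nothing, or

(B) there are $k$ points, each copied by at least two members of $Y'$.

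If neither holds, start another round.

Only finitely many rounds are completed. Each set $A$ contains a point that is never copied, because only the at most $c$ members of that round's $Y-Y'$ can copy a point of $A$. After round $i$, the windows of $Y$ cover $|Y|+2\epsilon_2$ points, of which at least $i$ are never copied. If (A) and (B) both fail, counting the members of $Y'$ that copy something gives
$$|Y|-2c\le(|Y|+2\epsilon_2-i)+2\epsilon_2(k-1).$$
Thus $i\le2c+2\epsilon_2k$.

In case (A), continue $g$ with zeros and take $f=\sigma\cup g$. In case (B), obtain a string $\sigma'$ from $\sigma\cup g$ by changing the values at the $k$ points to $0$. For every extension of $\sigma'$, the function $g$ has at most $k$ mistakes in $[n,n')$. By the spacing of the values of $g$, the function $\phi_p$ has at least $2k$ mistakes there. If $2k>c$, continue both $\sigma'$ and $g$ with zeros.

Otherwise $k=c+2r+1-\alpha$. Put $c'=c-2k\ge0$. An interval of $c'+1$ large points has exactly $c'+1+2r=\alpha-k$ supports, so $H(\alpha-k,c')$ fails. Continue $g$ by applying to $(\sigma',p)$ the $(\alpha-k,0)$-trap that Lemma 6 gives for $c'$. In total, $g$ has at most $\alpha$ anomalies and at most $k$ mistakes, while $\phi_p$ has more than $2k+c'=c$ anomalies. □

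These lemmas settle the comparison for all values of the ten parameters.

**Theorem 2** *For constant tolerances and arbitrary $a,b,c,d$,*
$$(\epsilon_1,v_1)EX_b^{a,\delta_1}\subseteq(\epsilon_2,v_2)EX_d^{c,\delta_2}$$
*iff the pair is compatible, $a\le c+2r$, and $d+1\ge m(b+1)$. Here $m=1$ if $a\le c$. Otherwise $m-1$ is the number of iterations of*
$$n\longmapsto n+\min\{n,\ \lfloor c/2\rfloor+1\}$$
*needed to carry $c+2r+1-a$ above $2r$. Every failure of inclusion is witnessed by a class of recursive functions.*

**Proof.** Compatibility is equivalent to $H(0,0)$. For a compatible pair and finite $c$, any $c+1$ large points have at least $c+1+2r$ supports, with equality for an interval. So $H(a,c)$ is equivalent to $a\le c+2r$. By Theorem 1, these two conditions and $b\le d$ are necessary. If $a\le c$ they are sufficient, by patching each conjecture on $[0,\epsilon_2]$.

Let $c<a\le c+2r$. For $\alpha\le c$ put $\kappa(\alpha)=\alpha+1$, so that the same patch is an $(\alpha,\kappa(\alpha))$-translation. For $\alpha>c$ let $\kappa(\alpha)$ be the number $k$ of Lemma 8. By Lemmas 2, 3 and 8, inclusion holds iff $d+1\ge m(\kappa)(b+1)$.

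Substitute $n=c+2r+1-\alpha$. Then $\alpha>c$ means $n\le2r$, and in this range subtracting $\kappa(\alpha)$ is the displayed iteration. The first term with $\alpha\le c$ is nonnegative and the next is negative. Hence $m(\kappa)=m$. □

For example, $EX_b^{c+2r}\subseteq(r,*)EX_d^c$ holds for finite $c$ exactly when $d+1\ge m(b+1)$. If $c\le1$, each iteration adds $1$, and $m=2r+1$. If $c\ge4r-2$, each iteration doubles $n$, and $m=1+\lceil\log_2(2r+1)\rceil$. No number of mind changes allows $c+2r+1$ in place of $c+2r$.

## 6. Languages

Fix $q\ge2$, and consider only targets with values in $V=\{0,\ldots,q-1\}$. Languages correspond to $q=2$. Let $P_i=(\epsilon_i,*,0)$, with arbitrary recursive radii and $\ell$ unbounded. Put
$$L=\sup_N\ \min\{|S(x)|:\ell(x)\ge N\}.$$
Thus $L$ counts the $\epsilon_1$-windows that every distant $\epsilon_2$-window is guaranteed to contain. With finitely many values the supports can vote, which lowers the cost in mind changes.

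**Theorem 3** *For classes of $V$-valued functions, the necessary conditions and parts (a) and (b) of Theorem 1 remain true, as does Corollary 2. For such classes and finite $a$,*
$$(\epsilon_1,*)EX_b^a\subseteq(\epsilon_2,*)EX_d\iff a<L\ \text{ and }\ d+1\ge m(b+1).$$
*Here $m=1$ if $L=\infty$. Otherwise $m$ is the number of iterations of $n\mapsto n+\lceil n/q\rceil$ needed to carry $L-a$ above $L$.*

**Proof.** Restrict the strings and targets of Section 3 to $V$. Since $D=0$, the explicit choices in Lemma 3 can all be made in $\{0,1\}$, and its test stays decidable. In Lemmas 4–6 one has $K=t=0$, and only the values $0$ and $1$ are introduced. This proves the first assertion. In particular $H(a,0)$, which says that $a<L$, is necessary.

Suppose $a<L<\infty$, and put $\kappa(\alpha)=\lceil(L-\alpha)/q\rceil$. Choose $N$ such that $|S(x)|\ge L$ whenever $\ell(x)\ge N$.

For the translation, first replace by $0$ any value of $g$ outside $V$. This creates no new mistakes. If $\ell(x)<N$, put $h(x)=f(\ell(x))$. Otherwise wait until $g$ takes one value $\kappa(\alpha)$ times on $S(x)$, and output that value. If $g$ has at most $\alpha$ omissions, such a value appears. If $g$ also has fewer than $\kappa(\alpha)$ mistakes, the value is acceptable by Lemma 1.

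For the trap, suppose $\kappa(\alpha)\le\alpha$. Find $x$ with $\ell(x)>|\sigma|$ and $|S(x)|=L$. Withhold $g$ on $\alpha$ points of $S(x)$. On the rest of $S(x)$ use each value in $V$ at most $\kappa(\alpha)$ times, and outside $S(x)$ put $g=0$. If $\phi_p(x)$ diverges, any $V$-valued completion of $\sigma\cup g$ serves as $f$.

If $\phi_p(x)=u$, choose $u'\in V-\{u\}$ and put $g=u'$ at the withheld points. Obtain $f$ from $\sigma\cup g$ by replacing every value $u$ inside $W_2(x)$ by $u'$. Then $\phi_p$ has a mistake at $x$. An altered point $y\notin S(x)$ has $g(y)=0$, and $W_1(y)$ contains a point adjacent to $W_2(x)$, where $f$ is $0$. So the mistakes of $g$ lie among the altered points of $S(x)$, of which there are at most $\kappa(\alpha)$.

Lemmas 2 and 3 now give the equivalence, and the substitution $n=L-\alpha$ identifies $m(\kappa)$. If $L=\infty$, use the translation with $(q+1)a+1$ in place of $L$. Then $m(\kappa)=1$, and Lemma 3(a) gives the converse. □

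In particular, for finite $b$, all $a$ anomalies can be removed with no extra mind change iff $L>(q+1)a$. For languages the condition is $L\ge3a+1$.

## 7. Conclusion

Changizi's hierarchy theorem has been extended to a comparison in which error, radius, threshold, anomalies and mind changes all vary. The comparison is complete for constant tolerances, and it settles the hierarchy for smoothing without a threshold. Numerical error and smoothing with a finite threshold do not remove anomalies from a regular criterion. Smoothing without a threshold does, at the costs given in Theorems 1–3.

For variable tolerances, three cases are not settled in general: a first tolerance that is not regular; the least number of mind changes when $a$ and $c$ are both positive and finite; and $a>0$ with $c=*$ when $\ell$ is unbounded but does not tend to infinity.
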